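\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\inc}{\mathrm{Inc}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Decohered Born Machines and Gomory--Hu Trees:\\ A Sharp Area Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much multivariate correlation a Born machine gives up when some of its edges are decohered. For every network whose nodes are all visible, every assignment of bond dimensions, and every set of decohered edges, we find the largest total correlation and the largest dual total correlation, up to an additive constant that does not depend on the bond dimensions. The first is the weight of a Gomory--Hu tree of the network and is unaffected by decoherence. The second is the weight of the decohered edges plus the weight of a Gomory--Hu tree of the coherent ones. A Born machine on a ring or a torus can therefore carry almost twice the dual total correlation of any graphical model with the same bonds, and on a ring a single decohered edge removes the whole advantage. The extremal distributions are uniform on linear codes or their products, and a model with too little capacity is at total variation distance close to one from them. The main step constructs a local positive semidefinite quadratic form whose kernel saturates all cuts of a Gomory--Hu tree at once. This extends a theorem of Vrana and Christandl, which saturates the global minimum cut.
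\end{abstract}

\section{Introduction}

Born machines (BMs) represent a probability distribution by the squared moduli of the entries of a tensor network~\cite{han2018}, while discrete undirected graphical models (UGMs) are tensor networks with non-negative cores~\cite{robeva}. Miller, Roeder and Bradley~\cite{mrb} joined the two families in the \emph{decohered Born machine} (DBM), in which any chosen set of hidden edges is turned into latent random variables. They proved that decohering every edge yields a UGM and that a cut of decohered edges yields a conditional independence. They motivated the model by observing that the graph of a BM supplies area laws but no conditional independence statements.

This suggests a quantitative question. Conditional independence is a constraint, so a DBM ought to obey stronger area laws than the BM it came from. The usual bound on the mutual information across a cut does not show any difference, because it is the same for coherent and decohered edges. Is there an area law that depends on which edges are decohered, and what is its exact form?

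We answer this for the two standard multivariate versions of mutual information, total correlation ($\TC$) and dual total correlation ($\DTC$). Give each edge $e$ the weight $w_e=\log d_e$, where $d_e$ is its bond dimension. Let $\Gamma(G)$ be the weight of a Gomory--Hu tree of the network $G$, and let $E_D$ be the set of decohered edges. When every node is visible, we prove
\begin{equation}\label{eq:intro}
\sup \TC=\Gamma(G)-O_G(1),\qquad
\sup \DTC=w(E_D)+\Gamma(G\setminus E_D)-O_G(1).
\end{equation}
The formulas also hold for hypergraphs. Hidden nodes are allowed in the first formula, and in the second provided that each decohered edge contains two visible nodes. In a simple graph with all nodes visible, interference raises the second quantity exactly when the coherent edges contain a cycle.

\paragraph{Related Work}
Bipartite area laws for tensor networks are standard~\cite{wolf,lu}, and random networks saturate their entanglement versions on graphs and hypergraphs~\cite{hayden,walter}. Recent work relates multipartite entanglement measures of random networks to multiway cuts~\cite{hu2026,mori}. Those results concern typical quantum states, whereas we optimize Shannon entropies over all cores. Unbounded gaps in bond dimension between BMs and non-negative networks are known on chains~\cite{glasser}. The gaps here are polynomial. What they add is an exact formula for every decoherence pattern, with a witness that uses only entropies of the visible variables.

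The closest earlier result is due to Vrana and Christandl~\cite{vc}, who generalized a theorem of Strassen~\cite{strassen}; see also~\cite{clvw,zhou}. They showed that a network degenerates to a copy tensor (a GHZ state) on all of its $n$ nodes at the rate $\lambda$ of its global minimum cut. This gives total correlation $(n-1)\lambda$, which equals $\Gamma(G)$ when all pairs of nodes have the same connectivity. In general it is smaller, and Section~\ref{sec:examples} shows that applying their theorem to subnetworks and adding the results can also fall short. From~\cite{strassen,vc} we take the idea of imposing linear equations through a locally computable quadratic form. We build the form by generic harmonic extension, in the spirit of the rubber band embeddings of Linial, Lov\'asz and Wigderson~\cite{llw}. The new step is to do this at every vertex of a Gomory--Hu tree so that the nonlocal terms cancel in pairs.

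\section{Preliminaries}

A \emph{network} is a finite hypergraph $G=(V,E)$ with a set $T\subseteq V$ of $n\ge2$ \emph{visible} nodes. The other nodes are \emph{hidden}. Each edge contains at least two nodes, and parallel edges are allowed. An edge with more than two nodes is an index shared through a copy tensor. We write $\inc(v)$ for the set of edges containing $v$, and $G\setminus F$ for the network with the edges in $F$ deleted. Each edge has a bond dimension $d_e\ge1$ and weight $w_e=\log d_e$, and $w(F)=\sum_{e\in F}w_e$. Logarithms are natural.

\subsection{Multivariate Correlation}

Let $X=(X_t)_{t\in T}$ be random variables on finite alphabets, and let $X_{-t}$ denote all of them except $X_t$. Their total correlation~\cite{watanabe} and dual total correlation~\cite{han1978} are
\[
\TC=\sum_{t}H(X_t)-H(X),\qquad \DTC=H(X)-\sum_t H(X_t\mid X_{-t}).
\]
Both equal the mutual information when $n=2$. Both are continuous in the distribution and add under independent products. The dual total correlation is a lower bound on the entropy of any latent variable that makes all the $X_t$ conditionally independent; see~\cite{austin} for its role in mixture models.

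A set $\cC$ of outcomes is a \emph{distance-two code} if distinct members of $\cC$ differ at two or more nodes. Each symbol is then a function of the others, so the uniform distribution on $\cC$ has $\DTC=\log|\cC|$.

\section{Decohered Born Machines}

We use the model of~\cite{mrb}, written in coordinates.

\begin{definition}
A DBM on $G$ with decohered edges $E_D\subseteq E$ has an index $z_e$ taking $d_e$ values for each edge, and a symbol $x_t$ from an arbitrary finite alphabet for each visible node. The core $A^{(v)}$ is a complex function of $z_{\inc(v)}$, and also of $x_v$ if $v$ is visible. The distribution of the DBM is
\begin{equation}\label{eq:dbm}
P(x)\ \propto\ \sum_{z_{E_D}}\Big|\sum_{z_{E\setminus E_D}}\ \prod_{v\in V}A^{(v)}\Big|^2 ,
\end{equation}
where the right side must not vanish identically.
\end{definition}

The case $E_D=\emptyset$ is a BM. The case $E_D=E$ is the visible marginal of a UGM with potentials $|A^{(v)}|^2$. In general, the terms of the outer sum in~\eqref{eq:dbm} define a joint distribution of $X$ and a latent variable $Z=z_{E_D}$. Conditioned on $Z$, the distribution of $X$ is that of a BM on $G\setminus E_D$.

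We call a distribution \emph{attainable}, for a given network, bond dimensions and set $E_D$, if it is a limit of distributions~\eqref{eq:dbm} on the same alphabets. Padding the cores with zeros shows that raising bond dimensions preserves attainability. Taking tensor products of cores shows that an independent product of attainable distributions is attainable, with the bond dimensions multiplied.

\section{Tree Layouts}

The following quantity will replace the cut of the bipartite area law.

\begin{definition}
A \emph{layout} of $G$ is a tree $\tau$ with vertex set $T$, together with a map $\pi:V\to T$ that fixes $T$. The edges of $\tau$ are called \emph{links} and need not be edges of $G$. For a link $a$, let $B_a$ be the set of $e\in E$ such that $\pi(e)$ meets both components of $\tau-a$. Define
\[
\Gamma(G,w)=\min_{(\tau,\pi)}\ \sum_{a}w(B_a).
\]
We write $\Gamma(G)$ when the weights are the logarithms of the bond dimensions.
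\end{definition}

For a graph with $T=V$, the sum equals $\sum_e w_e\,\mathrm{dist}_\tau(e)$, where $\mathrm{dist}_\tau(e)$ is the distance in $\tau$ between the ends of $e$.

The proofs of our theorems use only this definition, but $\Gamma$ is a classical quantity~\cite{hu1974}. Let $\lambda(s,t)$ be the minimum weight of a cut separating $s$ from $t$. A Gomory--Hu tree is a layout with $w(B_{st})=\lambda(s,t)$ on every link. One exists for graphs~\cite{gh}, and for hypergraphs because their cut functions are symmetric and submodular~\cite{gr}. For any tree $\tau^*$ on $T$, Hall's theorem matches the links $st$ of $\tau^*$ to distinct links of $\tau$, each lying on the corresponding $s$--$t$ path. Hence every layout costs at least $\sum_{st\in\tau^*}\lambda(s,t)$, and $\Gamma$ is the weight of any Gomory--Hu tree.

\section{A Sharp Area Law}

Define the \emph{capacity} of a decoherence pattern to be
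\[
K(E_D)=w(E_D)+\Gamma(G\setminus E_D).
\]

\begin{theorem}\label{thm:main}
For every network there is a constant $c$ such that the following statements hold for all bond dimensions and all $E_D\subseteq E$. The suprema range over DBMs with these data.
\begin{enumerate}
\item[(a)] $\Gamma(G)-c\le\sup\TC\le\Gamma(G)$.
\item[(b)] $\sup\DTC\le K(E_D)$.
\item[(c)] If every decohered edge contains at least two visible nodes, then $\sup\DTC\ge K(E_D)-c$. More precisely, the uniform distribution on some distance-two code $\cC$ with $\log|\cC|\ge K(E_D)-c$ is attainable.
\end{enumerate}
\end{theorem}

The hypothesis in (c) holds for every BM, and for every DBM without hidden nodes. Some hypothesis is needed. Two visible nodes joined through a hidden node by two decohered edges of dimension $d$ have $K=2\log d$, but their mutual information is at most $\log d$.

The upper bounds follow by applying the chain rule along an optimal layout (Appendix~\ref{app:upper}). The lower bounds are harder, because an edge may belong to many of the sets $B_a$ and has to be used to its full capacity in each of them. The next theorem makes this possible. Call a symmetric matrix $M$ indexed by $E$ \emph{local} if $M_{ef}=0$ whenever $e$ and $f$ share no node.

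\begin{theorem}\label{thm:form}
Let $\gamma=\Gamma(G,\one)$ be the value of $\Gamma$ for unit weights. There is a local, rational, positive semidefinite matrix $M$ whose kernel $U\subseteq\R^E$ has the following properties.
\begin{enumerate}
\item[(i)] The restriction $U\to\R^{\inc(t)}$ is onto for every $t\in T$.
\item[(ii)] A vector of $U$ is determined by these $n$ restrictions together.
\item[(iii)] $\dim U=\sum_{t\in T}|\inc(t)|-\gamma$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:form} is proved in Appendix~\ref{app:form}, and Appendix~\ref{app:lower} deduces the lower bounds as follows. Locality lets the cores multiply each configuration $z$ by $\varepsilon^{z^\top Mz}$, so that only $z\in U$ survives as $\varepsilon\to0$. If each visible node reports its incident indices modulo a prime $p$, the result is a linear code with total correlation $\gamma\log p$. This uses no interference. A Fourier transform at each visible node then produces the dual code, whose dual total correlation is $\gamma\log p$. This step relies on cancellation between configurations, which decoherence prevents.

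The two constructions also determine the tradeoff between the two kinds of correlation.

\begin{corollary}\label{cor:region}
Suppose $T=V$, and put $\Sigma=\sum_e|e|\,w_e$. Every DBM satisfies $\TC+\DTC\le\Sigma$. Conversely, whenever
\[
\alpha\le\Gamma(G),\qquad \beta\le K(E_D),\qquad \alpha+\beta\le\Sigma,
\]
some DBM has $\TC\ge\alpha-c'$ and $\DTC\ge\beta-c'$, where $c'$ depends only on $G$.
\end{corollary}

Finally, the capacity obeys a strong converse. A model whose capacity is well below $\log|\cC|$ has almost no overlap with the code $\cC$, however the model is wired.

\begin{theorem}\label{thm:converse}
Let $P_\cC$ be uniform on a distance-two code $\cC$ with $n$ symbols. Let $P$ be the distribution of a DBM of capacity $K$, on any network with these $n$ visible variables. Then
\[
1-d_{\mathrm{TV}}(P_\cC,P)\ \le\ 2n\left(\frac{e^{K}}{|\cC|}\right)^{1/(2n)}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:converse}, applies Markov's inequality to each term of the chain rule.

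\section{Examples}\label{sec:examples}

In this section every node is visible and every bond has dimension $d\ge2$. Write $K(E_D)=\kappa(E_D)\log d$, so that a UGM has $\kappa=|E|$.

\paragraph{Regular Networks}
Suppose $G$ is $k$-regular and $k$-edge-connected. Each link of any layout costs at least $k\log d$, and a star achieves this, so $\kappa(\emptyset)=k(n-1)$. This gives the following values of $\kappa$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Network & BM & UGM & Ratio\\
\midrule
Ring & $2(n-1)$ & $n$ & $2(1-1/n)$\\
Square lattice on a torus & $4(n-1)$ & $2n$ & $2(1-1/n)$\\
Complete $r$-uniform hypergraph & $(n-1)\binom{n-1}{r-1}$ & $\binom nr$ & $r(1-1/n)$\\
\bottomrule
\end{tabular}
\end{center}

These ratios are extremal. If all edges have at most $r$ nodes, a star centered at a node of largest degree gives $\kappa(\emptyset)\le r(1-1/n)|E|$.

\paragraph{Cycles of Coherent Edges}
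In a simple graph, the distance formula for $\Gamma$ shows that $\kappa(E_D)=|E|$ exactly when all coherent edges can be links of one tree, that is, when they form a forest. A ring with a single decohered edge thus has the capacity of a fully decohered ring.

Theorems~\ref{thm:main} and~\ref{thm:converse} turn any such difference into a lower bound on bond dimension. Fix a network, two patterns $E_D$ and $E_D'$, and a total variation error less than one. There is a code attainable with pattern $E_D$ and bond dimension $d$ that needs bond dimension
\[
\Omega\big(d^{\,\kappa(E_D)/\kappa(E_D')}\big)
\]
with pattern $E_D'$. For one decohered edge on a ring the exponent is $2-2/n$. Exponent $2$ always suffices there, since the index of that edge can be carried the other way around the ring.

On a ring, Theorem~\ref{thm:form} is already covered by~\cite{vc}. Numbering the edges cyclically, one may take
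\[
z^\top Mz=\sum_{i=1}^{n-1}(z_i-z_{i-1})^2-\frac{(z_{n-1}-z_0)^2}{n-1},
\]
which vanishes exactly on arithmetic progressions. After relabeling symbols, the extremal code is the parity check $x_1+\dots+x_n=0$ over $\Z_p^2$.

\paragraph{Beyond Sums of Minimum Cuts}
One might try to reach $\Gamma$ by splitting the weights as $\sum_jw^j$ and distilling from each part a copy tensor on some set $T_j$ of at least two nodes. Its rate $\lambda_j>0$ is at most the $w^j$-weight of any cut that splits $T_j$, and the resulting total correlation is $\sum_j(|T_j|-1)\lambda_j$. Maximizing this sum is a finite linear program, and its optimum can be smaller than $\Gamma$.

Take the Petersen graph with every edge subdivided once, and use unit weights. A star centered at any of the ten original nodes $r$ is a Gomory--Hu tree, so $\Gamma=9\cdot3+15\cdot2=57$. For every such $r$ and every $j$,
\[
(|T_j|-1)\lambda_j\le\sum_{v\ne r}w^j(\inc(v)),
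\]
and the right sides add up to $57$. Reaching $57$ therefore requires equality for all $r$ and $j$. Then $T_j$ contains all ten original nodes, each node in $T_j$ has $w^j$-degree $\lambda_j$, and each other node has degree zero. The cut around two adjacent nodes of $T_j$ shows that no edge has weight above $\lambda_j/2$. Every edge meets a subdivision node, so its weight is $0$ or $\lambda_j/2$. The support of $w^j$ is thus a cycle through all ten original nodes, which is impossible because the Petersen graph is not Hamiltonian.

\section{Conclusion}

We have found the sharp area laws for total and dual total correlation in decohered Born machines. The conditional independence gained by decoherence costs nothing in the first and exactly $\Gamma(G)-K(E_D)$ in the second, up to a constant. That constant depends on the network, so the results describe large bond dimension on a fixed network, and we have not determined the answer for large networks with small bonds. The extremal codes are obtained as limits of models. The largest dual total correlation also remains open when some decohered edge contains fewer than two visible nodes.

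\appendix

\section{Proof of the Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}

We begin with a form of the bipartite area law that also controls tails.

\begin{lemma}\label{lem:rank}
Let $\psi$ be a complex matrix of rank at most $\rho$ such that $Q(u,v)=|\psi_{uv}|^2$ is a probability distribution. Then
\[
\Ex_Q\,\frac{Q(u,v)}{Q(u)Q(v)}\le\rho .
\]
In particular, the mutual information of $Q$ is at most $\log\rho$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the column space of $\psi$. The Cauchy--Schwarz inequality gives $Q(u,v)=|\langle\Pi e_u,\psi e_v\rangle|^2\le\Pi_{uu}Q(v)$. The expectation is therefore at most $\sum_u\Pi_{uu}\le\rho$. The last claim follows from Jensen's inequality.
\end{proof}

A link $a$ of a layout splits $V$ into two sides, the preimages of the components of $\tau-a$. Once the indices in $B_a$ are fixed, the contraction of the remaining indices factors over the two sides. The amplitude of a BM, viewed as a matrix between the symbols on the two sides, thus has rank at most $e^{w(B_a)}$. Fixing some of the symbols selects a submatrix and preserves this bound.

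A \emph{tree order} of $\tau$ is an ordering $t_1,\dots,t_n$ of $T$ in which every initial segment spans a subtree. Any vertex can serve as $t_1$. For $i\ge2$, let $a_i$ be the link joining $t_i$ to an earlier vertex. It separates $t_i$ from all of $t_1,\dots,t_{i-1}$. We abbreviate $X_{t_i}$ to $X_i$.

\paragraph{Total Correlation}
Let one node of each decohered edge output the index of that edge as an extra symbol. This defines a BM on $G$ whose marginal on $X$ is~\eqref{eq:dbm}. Take an optimal layout of $G$ and a tree order. By Lemma~\ref{lem:rank} and data processing,
\[
\TC=\sum_{i\ge2}I(X_i;X_{<i})\le\sum_{i\ge2}w(B_{a_i})=\Gamma(G).
\]
The same reasoning for the cut around a single node gives
\begin{equation}\label{eq:single}
I(X_t;X_{-t})\le w(\inc(t)).
\end{equation}

\paragraph{Dual Total Correlation}
Let $Q$ be the distribution of a BM on $G\setminus E_D$. Take an optimal layout of that network and a tree order. For $Q(x)>0$ and $i\ge2$, put
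\[
r_i(x)=\frac{Q(x_i\mid x_{-i})}{Q(x_i\mid x_{>i})}.
\]
Applying Lemma~\ref{lem:rank} to the pair $(X_i,X_{<i})$ for each fixed $x_{>i}$ gives the first relation below, and the chain rule gives the second:
\begin{equation}\label{eq:ratios}
\Ex_Q\,r_i\le e^{w(B_{a_i})},\qquad
\prod_{i\ge2}r_i(x)=\frac{\prod_{i\ge1}Q(x_i\mid x_{-i})}{Q(x)}.
\end{equation}
Hence $\DTC(Q)=\sum_{i\ge2}\Ex_Q\log r_i\le\Gamma(G\setminus E_D)$. For a DBM this applies conditionally on each value of $Z$, so
\[
\DTC\le H(Z)+H(X\mid Z)-\sum_tH(X_t\mid X_{-t},Z)\le w(E_D)+\Gamma(G\setminus E_D).
\]
This proves (b) and the upper bound in (a). \qed

\section{Proof of Theorem~\ref{thm:form}}\label{app:form}

Fix a layout $(\tau,\pi)$ with $\sum_a|B_a|=\gamma$. We construct one quadratic form for each visible node and then add them.

\subsection{The Network Seen from One Node}

For $t\in T$, partition $V$ into \emph{cells}. Each $v$ with $\pi(v)=t$ forms a cell $\{v\}$. Each link $a$ at $t$ gives a cell $W_{t,a}$, the preimage of the component of $\tau-a$ that does not contain $t$. Let $F_t$ be the set of edges that meet at least two cells. The edges of $F_t$ meeting $\{v\}$ are those of $\inc(v)$, and the edges of $F_t$ meeting $W_{t,a}$ are those of $B_a$.

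Let $\tau_e$ be the smallest subtree of $\tau$ containing $\pi(e)$. Since $e$ has at least two nodes, $e\in F_t$ holds exactly when $t$ is a vertex of $\tau_e$. Similarly, $e\in B_a$ holds exactly when $a$ is a link of $\tau_e$. So the sets $F_t$ cover $E$, and in every tree order
\begin{equation}\label{eq:running}
F_{t_i}\cap\big(F_{t_1}\cup\dots\cup F_{t_{i-1}}\big)=B_{a_i}.
\end{equation}

Let $L_t$ be the graph with vertex set $F_t$ in which two elements are adjacent if they meet a common cell other than $\{t\}$.

\begin{lemma}\label{lem:paths}
For each link $a$ at $t$, the graph $L_t$ contains $|B_a|$ vertex-disjoint paths from $\inc(t)$ to $B_a$, each meeting $\inc(t)$ only in its first vertex. Paths with one vertex are allowed.
\end{lemma}

\begin{proof}
Otherwise, by Menger's theorem, some $Y\subseteq F_t$ with $|Y|<|B_a|$ meets every path from $\inc(t)$ to $B_a$. Say that two cells are joined if an edge of $F_t\setminus Y$ meets both. Let $W$ be the union of the cells reachable from $W_{t,a}$ in this way. Then $t\notin W$, because a shortest chain of cells from $\{t\}$ to $W_{t,a}$ would give a walk in $L_t$ from $\inc(t)$ to $B_a$ avoiding $Y$. Also, every edge that meets both $W$ and $V\setminus W$ lies in $Y$.

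Write $a=st$ and change the layout as follows. For each $v\in W$ with $\pi(v)=t$, set $\pi(v)=s$. Such a node is hidden, so $\pi$ still fixes $T$. For each link $b=tu\neq a$ with $W_{t,b}\subseteq W$, replace $tu$ by $su$. The result is a layout in which $a$ splits $V$ into $W$ and $V\setminus W$, while every other link splits $V$ as before. Its cost is at most $\gamma-|B_a|+|Y|<\gamma$, a contradiction.
\end{proof}

\subsection{Generic Harmonic Extension}

Fix $t$, and put $R=\inc(t)$ and $J=F_t\setminus R$. Let $\cM_t$ be the space of real symmetric matrices indexed by $F_t$ whose off-diagonal entries vanish outside the edges of $L_t$. For $N\in\cM_t$ with $N_{JJ}$ invertible, define
\[
U_t(N)=\{z\in\R^{F_t}:(Nz)_J=0\}=\{z\in\R^{F_t}:z_J=-N_{JJ}^{-1}N_{JR}\,z_R\}.
\]
Restriction to $R$ maps this space isomorphically onto $\R^R$. Call $N$ \emph{good} if $N_{JJ}$ is invertible and the restriction $U_t(N)\to\R^{B_a}$ is onto for every link $a$ at $t$. Empty matrices are invertible and have determinant one.

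\begin{lemma}\label{lem:generic}
There is a nonzero polynomial $g_t$ on $\cM_t$ such that $N$ is good whenever $g_t(N)\ne0$.
\end{lemma}

\begin{proof}
Fix a link $a$ at $t$, and take the paths of Lemma~\ref{lem:paths}. Let $N^0\in\cM_t$ be the sum of their graph Laplacians, with diagonal entry $1$ at each vertex that lies on no path. Every path starts in $R$, so $N^0_{JJ}$ is positive definite. Any vector that is constant along each path and zero off the paths lies in $U_t(N^0)$. Each element of $B_a$ ends its own path, so $U_t(N^0)\to\R^{B_a}$ is onto.

For general $N$, the matrix of the map $z_R\mapsto z_{B_a}$ on $U_t(N)$ has entries that are polynomials in $N$ divided by $\det N_{JJ}$. One of its minors of order $|B_a|$ is nonzero at $N^0$. Multiplying that minor by a power of $\det N_{JJ}$ gives a nonzero polynomial. Let $g_t$ be the product of $\det N_{JJ}$ and these polynomials over all links at $t$.
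\end{proof}

\subsection{Cancelling the Nonlocal Terms}

A matrix in $\cM_t$ need not be local, since it may couple any two edges of $B_a$. We use opposite couplings at the two ends of each link. Take as parameters
\begin{itemize}
\item a diagonal matrix $\Delta_t$ indexed by $F_t$ for each $t\in T$,
\item a symmetric matrix $C_v$ indexed by $\inc(v)$ for each hidden node $v$,
\item a symmetric matrix $C_a$ indexed by $B_a$ for each link $a$.
\end{itemize}
For each link $a=st$, fix signs $\sigma_{s,a}=-\sigma_{t,a}\in\{\pm1\}$. Extending matrices by zeros where needed, set
\[
N^{t}=\Delta_t+\sum_{v\in\pi^{-1}(t)\setminus\{t\}}C_v+\sum_{a\ni t}\sigma_{t,a}C_a .
\]
For each $t$, the linear map from the parameters to $N^t$ is onto $\cM_t$. Thus $\prod_tg_t(N^t)$ is a nonzero polynomial in the parameters. The parameters for which every $N^t$ is positive definite on $\R^{F_t}$ form an open set, which is nonempty because the $\Delta_t$ can be taken large. We can therefore choose rational parameters for which every $N^t$ is positive definite and good.

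With $N=N^t$ and $R,J$ as above, let $S_t=N_{RR}-N_{RJ}N_{JJ}^{-1}N_{JR}$. This Schur complement is indexed by $\inc(t)$. Completing the square gives
\[
z^\top(N^t-S_t)z=\big(z_J+N_{JJ}^{-1}N_{JR}z_R\big)^\top N_{JJ}\big(z_J+N_{JJ}^{-1}N_{JR}z_R\big).
\]
This is non-negative, and it vanishes exactly when $z_{F_t}\in U_t(N^t)$. Now define
\[
M=\sum_{t\in T}(N^t-S_t)=\sum_{t\in T}\Delta_t+\sum_{v\notin T}C_v-\sum_{t\in T}S_t .
\]
In the second expression the matrices $C_a$ have cancelled, so $M$ is local. The first expression shows that $M$ is rational and positive semidefinite, with kernel
\[
U=\{z\in\R^E: z_{F_t}\in U_t(N^t)\text{ for all }t\in T\}.
\]

\subsection{The Kernel}

Take a tree order starting at an arbitrary $t_1$, and build a vector of $U$ on $F_{t_1},F_{t_2},\dots$ in turn. On $F_{t_1}$ we may choose any vector of $U_{t_1}(N^{t_1})$. By~\eqref{eq:running}, the coordinates of $F_{t_i}$ already chosen at step $i\ge2$ are exactly those in $B_{a_i}$. Since $N^{t_i}$ is good, the valid extensions form a nonempty affine space of dimension $|\inc(t_i)|-|B_{a_i}|$.

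Every initial choice thus extends to a vector of $U$, which proves (i) because $t_1$ was arbitrary. Adding the dimensions proves (iii). Finally, $z_{\inc(t)}$ determines $z_{F_t}$ and the sets $F_t$ cover $E$, which proves (ii). \qed

\section{Proof of the Lower Bounds in Theorem~\ref{thm:main}}\label{app:lower}

\subsection{Equal Bond Dimensions}

\begin{lemma}\label{lem:codes}
Let $\gamma=\Gamma(G,\one)$. There is a constant $C$, depending only on the network, such that for every integer $d\ge1$ there are an integer $p$ with $d/C\le p\le d$ and subgroups $\cU,\cU^\perp$ of $\prod_{t\in T}\Z_p^{\inc(t)}$ with the following properties. All bond dimensions equal $d$.
\begin{enumerate}
\item[(a)] The uniform distribution on $\cU$ has $\TC=\gamma\log p$ and is attainable for every $E_D$.
\item[(b)] The set $\cU^\perp$ is a distance-two code of size $p^\gamma$, and its uniform distribution is attainable for $E_D=\emptyset$.
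\item[(c)] If $T=V$, then under either distribution each $X_t$ is uniform on $\Z_p^{\inc(t)}$ and is a function of $X_{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $M$ and $U$ from Theorem~\ref{thm:form}, and let $k=\dim U$. Choose a set $E_0$ of $k$ edges whose coordinates parameterize $U$. Since $U$ is rational, it is the column space of an integer matrix $\Phi\in\Z^{E\times k}$ whose rows in $E_0$ form $\ell$ times the identity, for some integer $\ell\ge1$. Let $\Phi_t$ consist of the rows in $\inc(t)$. By (i), each $\Phi_t$ has full row rank. By (ii), the matrix obtained by stacking all the $\Phi_t$ has full column rank. Both facts remain true modulo every prime larger than some $p_0\ge2$.

Let $C_0\ge1$ bound the $\ell_1$-norm of each row of $\Phi$, and put $C=2C_0p_0$. If $d<C$, take $p=1$, and all claims are trivial. Otherwise Bertrand's postulate gives a prime $p$ with $p_0\le d/(2C_0)<p\le d/C_0$.

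Let $\Lambda=\{0,\dots,p-1\}^k$, and let the index $z_e$ range over $\{(\Phi y)_e:y\in\Lambda\}$. This set has at most $C_0p\le d$ elements. If a configuration $z$ satisfies $z^\top Mz=0$, then $z\in U$, so $z=\Phi y$ with $y=z_{E_0}/\ell\in\Lambda$. Conversely, each $y\in\Lambda$ gives such a configuration, and distinct $y$ give distinct ones.

By locality we can write $z^\top Mz=\sum_vq_v(z_{\inc(v)})$ with real functions $q_v$. For $\varepsilon>0$ and functions $f_t$ to be chosen, take the core $\varepsilon^{q_v}$ at each hidden node and the core $\varepsilon^{q_t}f_t(x_t,z_{\inc(t)})$ at each visible node. The product of the cores is
\[
\varepsilon^{z^\top Mz}\prod_tf_t(x_t,z_{\inc(t)}).
\]
As $\varepsilon\to0$, the first factor tends to $1$ if $z\in\Phi\Lambda$ and to $0$ otherwise.

Let $\cU=\{(\Phi_ty)_{t\in T}:y\in\Z_p^k\}$. First take $f_t$ to be the indicator of $x_t\equiv z_{\inc(t)}\pmod p$. By the column rank condition, exactly one configuration survives for each $x\in\cU$, and none survives for other $x$. So the right side of~\eqref{eq:dbm} tends to the indicator of $\cU$, for every $E_D$. By the row rank condition each $X_t$ is uniform, and (iii) gives
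\[
\TC=\Big(\sum_t|\inc(t)|-k\Big)\log p=\gamma\log p .
\]
This proves (a).

Next take $E_D=\emptyset$ and $f_t=\omega^{x_t\cdot z_{\inc(t)}}$, where $\omega$ is a primitive $p$th root of unity. The amplitude tends to
\[
\sum_{y\in\Lambda}\omega^{\,y\cdot\sum_t\Phi_t^\top x_t}
=\begin{cases}p^k&\text{if }\sum_t\Phi_t^\top x_t\equiv0\pmod p,\\ 0&\text{otherwise.}\end{cases}
\]
Its support is the dual code $\cU^\perp$, which has dimension $\sum_t|\inc(t)|-k=\gamma$. Each $\Phi_t^\top$ is injective modulo $p$, so the equation determines $x_t$ from $x_{-t}$. This proves (b).

If $T=V$, each coordinate $(\Phi y)_e$ appears at two or more nodes. So $\cU$ is also a distance-two code. In particular, no nonzero word of $\cU=(\cU^\perp)^\perp$ is supported at a single node, which means that $\cU^\perp$ projects onto each $\Z_p^{\inc(t)}$. The other two assertions of (c) were shown above.
\end{proof}

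\subsection{Arbitrary Bond Dimensions}

Below, $O(1)$ denotes a quantity bounded in terms of the network alone.

For each layout, the vectors $w\in\R_{\ge0}^E$ for which it is optimal form a rational polyhedral cone, and $\Gamma(G,\cdot)$ is linear on that cone. These finitely many cones cover $\R_{\ge0}^E$. Fix a finite set of integer generators for each. The given weights can then be written as $w=\sum_j\mu_jm^j$, where $\mu_j\ge0$ and the $m^j$ are the generators of one cone, and
\[
\Gamma(G,w)=\sum_j\mu_j\,\Gamma(G,m^j).
\]
Let $G_j$ have $m^j_e$ parallel copies of each edge $e$, so that $\Gamma(G_j,\one)=\Gamma(G,m^j)$. The copies of $e$ are decohered exactly when $e$ is. Apply Lemma~\ref{lem:codes} to $G_j$ with bond dimension $\lfloor e^{\mu_j}\rfloor$. This gives an integer $p_j$ with $\log p_j\ge\mu_j-O(1)$.

Merge parallel copies and take the independent product over $j$. Edge $e$ then needs dimension at most $\prod_j\exp(\mu_jm^j_e)=d_e$. The product of the distributions from Lemma~\ref{lem:codes}(a) is attainable for every $E_D$ and has
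\[
\TC=\sum_j\Gamma(G,m^j)\log p_j\ge\Gamma(G,w)-O(1).
\]
By continuity, this proves Theorem~\ref{thm:main}(a). In the same way, the product of the codes from Lemma~\ref{lem:codes}(b) is a distance-two code of log-size at least $\Gamma(G,w)-O(1)$, whose uniform distribution is attainable without decoherence.

For Theorem~\ref{thm:main}(c), apply this last statement to $G\setminus E_D$. There are only finitely many such networks, so the error is still $O(1)$. Independently, for each $e\in E_D$, let every visible node of $e$ output $z_e$. This factor is uniform on a repetition code of size $d_e$, which is a distance-two code because $e$ has at least two visible nodes. The product of all factors is uniform on a distance-two code $\cC$ with
\[
\log|\cC|\ge w(E_D)+\Gamma(G\setminus E_D)-O(1).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:region}}

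\begin{proof}
By~\eqref{eq:single}, we have $\TC+\DTC=\sum_tI(X_t;X_{-t})\le\Sigma$.

In both constructions above, Lemma~\ref{lem:codes}(c) gives $I(X_t;X_{-t})=H(X_t)\ge w(\inc(t))-O(1)$. With $\Gamma=\Gamma(G)$ and $K=K(E_D)$, their pairs $(\TC,\DTC)$ are therefore within $O(1)$ of
\[
(\Gamma,\ \Sigma-\Gamma)\qquad\text{and}\qquad(\Sigma-K,\ K).
\]
For $\theta\in[0,1]$, use bond dimensions $\lfloor d_e^\theta\rfloor$ for the first construction and $\lfloor d_e^{1-\theta}\rfloor$ for the second, and take the product. The quantities $\Gamma$, $K$ and $\Sigma$ are homogeneous and Lipschitz in $w$, so this reaches every point of the segment between the two pairs, up to $O(1)$.

If $\alpha\le\Sigma-K$, use the second endpoint. Otherwise $\Sigma-K<\alpha\le\Gamma$, so the segment contains $(\alpha,\Sigma-\alpha)$, and $\Sigma-\alpha\ge\beta$. A DBM close enough to the resulting attainable distribution has the required properties.
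\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
Put $\Gamma'=\Gamma(G\setminus E_D)$ and fix $\theta>0$. Condition on a value $z$ of the latent variable $Z$ that has positive probability. The conditional distribution $Q$ is that of a BM on $G\setminus E_D$. In the notation of~\eqref{eq:ratios}, let $S_z$ be the set of $x\in\cC$ with $Q(x)>0$ such that
\[
r_i(x)\le\theta\,e^{w(B_{a_i})}\quad(2\le i\le n),\qquad
Q(x_i\mid x_{-i})\ge1/\theta\quad(1\le i\le n).
\]
By Markov's inequality, each condition of the first kind fails with probability at most $1/\theta$. The words of $\cC$ violating the $i$th condition of the second kind have total probability at most $\theta^{-1}\sum_{x\in\cC}Q(x_{-i})$. This is at most $1/\theta$, since $x\mapsto x_{-i}$ is injective on $\cC$. Hence $Q(\cC\setminus S_z)\le(2n-1)/\theta$.

By~\eqref{eq:ratios}, every $x\in S_z$ has $Q(x)\ge\theta^{-(2n-1)}e^{-\Gamma'}$, so $|S_z|\le\theta^{2n-1}e^{\Gamma'}$. The variable $Z$ takes at most $e^{w(E_D)}$ values. The union $S$ of the sets $S_z$ therefore satisfies
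\[
|S|\le\theta^{2n-1}e^K,\qquad P(\cC\setminus S)\le\frac{2n-1}{\theta}.
\]
It follows that
\[
1-d_{\mathrm{TV}}(P_\cC,P)=\sum_{x\in\cC}\min\{P_\cC(x),P(x)\}\le\frac{\theta^{2n-1}e^K}{|\cC|}+\frac{2n-1}{\theta}.
\]
For $\theta=(|\cC|\,e^{-K})^{1/(2n)}$ the right side equals $2n/\theta$, as claimed.
\end{proof}

\end{document}
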